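# A short proof of optimal sampling in unbiased active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sampling probabilities for unbiased active learning are usually derived from the asymptotic covariance matrix of the fitted parameter. We show that this matrix is not needed. To first order, the excess loss and the squared prediction error are each the squared length of a centred sample mean, and the expectation of that squared length is known exactly. This gives one short proof of both main results of Imberg, Jonasson and Axelson-Fisk (2020), with the unspecified constant in their expansions equal to zero. Under the published assumptions alone the expansions are false, even for least squares. We supply the missing uniformity conditions and show that none of them can be omitted.

## 1 Introduction

Consider a learner that can afford $t$ label queries from a pool of $N$ instances. It draws instances with unequal probabilities and minimises a loss weighted by the inverse probabilities (Ganti and Gray, 2012). Imberg et al. (2020, Propositions 2 and 3) expand the expected total loss and the mean squared prediction error of this learner to order $1/t$, and find the probabilities that minimise the leading terms. Their argument rests on two lemmas: a sandwich approximation to the covariance matrix of the fitted parameter, and a Lagrange multiplier calculation.

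Most related work also proceeds through an asymptotic covariance matrix. Imberg et al. (2023) treat general optimality criteria, and assume the covariance approximation with reference to Binder (1983). Ting and Brochu (2018) use the functional delta method, while Wang et al. (2018), Ma et al. (2020) and Wang et al. (2022) prove central limit theorems. A limit law does not, however, determine the expected error. Results on actual expectations include finite-sample bounds for convex losses with Lipschitz Hessians, obtained from concentration inequalities (Frostig et al., 2015), and a second-order expansion for Poisson subsampling that uses four derivatives (Wang and Xi, 2026). These give finer information than is sought here, at the cost of more smoothness and more machinery.

**Contributions** We prove both expansions, and the optimality of both sampling schemes, by a single argument. We linearise first and then take the expectation of one scalar. The mean and covariance of the fitted parameter never appear, and no central limit theorem, concentration inequality or Lagrange multiplier is used. Apart from a textbook fact on uniform integrability, the proof needs only the definition of a derivative and the inequalities of Markov and Cauchy–Schwarz.

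The published statements cannot be proved word for word, since they admit counterexamples. We obtain their conclusions in full, without convexity or a lower bound on the sampling probabilities, after adding three uniformity conditions. Each is indispensable, and given the first two, the third is equivalent to the expansion. We also prove the expansions from explicit conditions on the model and the design, with no assumption on the asymptotic behaviour of the estimator.

The individual tools are known. Linearising an estimating equation is classical (Binder, 1983; van der Vaart, 1998, Chapter 5), and Zhu and Jiang (2018) split the remainder as we do. Viewing the problem as estimation of a mean of influence vectors is due to Ting and Brochu (2018). The Cauchy–Schwarz step is used by Wang et al. (2018), and Imberg et al. (2023) also reduce different error measures to quadratic criteria. Our contribution is the short route to the expected errors, together with the conditions under which it is valid.

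Section 2 describes the sampling procedure, Section 3 states the results, and Section 4 gives the counterexamples. Proofs are in the appendix; the whole of the main argument is Section B.1.

## 2 Weighted estimation from a sampled pool

The pool consists of fixed pairs $(x_i,y_i)$, $i=1,\dots,N$, with losses $\ell_i(\theta)=\ell(y_i,x_i,\theta)$ and predictions $\mu(x_i,\theta)$, where $\theta\in\Theta\subseteq\mathbb R^p$. We write $\mu(\theta)$ for the vector of all $N$ predictions, and $\theta_0$ for the minimiser of the total loss $\ell_0=\sum_i\ell_i$.

Indices $I_1,\dots,I_t$ are drawn independently, with fixed probabilities $\mathrm P(I_j=i)=\pi_{j,i}>0$. The weighted loss is

$$\hat\ell_t=\sum_{i=1}^N w_i\ell_i,\qquad w_i=\frac1t\sum_{j=1}^t\frac{\mathbf 1\{I_j=i\}}{\pi_{j,i}},$$

so that $\mathrm E[w_i]=1$. The estimator $\hat\theta_t\in\Theta$ is a function of the sample that minimises $\hat\ell_t$, at least with probability tending to one.

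Limits are taken as $t\to\infty$, with $p$ fixed. The pool and the probabilities may change with $t$, which includes the regime $N-t\to\infty$ of Imberg et al. (2020). The set $\Theta$ contains a ball of fixed radius about $\theta_0$. Norms are Euclidean for vectors and operator norms for matrices.

Put $s_i=\nabla\ell_i(\theta_0)$ and $H_i=\nabla^2\ell_i(\theta_0)$, let $M$ be the Jacobian of $\mu$ at $\theta_0$, and write

$$H=\sum_iH_i,\qquad \hat S=\sum_iw_is_i,\qquad \hat H=\sum_iw_iH_i .$$

Since $\theta_0$ is an interior minimiser, $\sum_is_i=0$ and $H$ is positive semidefinite.

## 3 Expected errors and optimal sampling schemes

The assumptions of Imberg et al. (2020) are the following. The last is needed only for the prediction error.

**A1** Each $\ell_i$ is twice differentiable.

**A2** Both $\sqrt t(\hat\theta_t-\theta_0)$ and $\sqrt t\,(\nabla\hat\ell_t(\theta)-\nabla\ell_0(\theta))/N$ have centred, non-degenerate normal limit laws. We use the latter only at $\theta_0$, where it equals $\sqrt t\,\hat S/N$.

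**A3** $H$ is invertible, $H/N$ has a limit $J$, and $\hat H/N\to J$ in probability.

**A4** The predictions are differentiable in $\theta$.

To treat the two criteria together, define an error $R$ and a matrix $B$ by

$$\begin{aligned}
&\text{(I)} & R(\theta)&=\tfrac1N\big(\ell_0(\theta)-\ell_0(\theta_0)\big), & B&=\big(\tfrac1{2N}H\big)^{1/2},\\
&\text{(II)} & R(\theta)&=\tfrac1N\|\mu(\theta)-\mu(\theta_0)\|^2, & B&=\tfrac1{\sqrt N}M .
\end{aligned}$$

In either case, let

$$a_i=BH^{-1}s_i,\qquad Z_t=\sum_iw_ia_i=BH^{-1}\hat S,\qquad \Lambda_t=\frac1{t^2}\sum_{j=1}^t\sum_{i=1}^N\frac{\|a_i\|^2}{\pi_{j,i}} .$$

Then $\|a_i\|^2=c_i/(2N)$ in case (I) and $\|a_i\|^2=d_i/N$ in case (II), where

$$c_i=s_i^TH^{-1}s_i,\qquad d_i=\|MH^{-1}s_i\|^2 .$$

In this notation, Propositions 2 and 3 of Imberg et al. (2020) both assert that

$$\mathrm E[R(\hat\theta_t)]=\Lambda_t+k+o(t^{-1}) \tag{1}$$

for some $k$ free of the sampling probabilities, and that $\Lambda_t$ is minimised by $\pi_{j,i}\propto\|a_i\|$.

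Assumptions A1–A4 do not control Taylor remainders as the pool changes, and they do not control moments. For the remainders, define

$$r_i(\delta)=\sup_{0<\|h\|\le\delta}\frac{\|\nabla\ell_i(\theta_0+h)-s_i-H_ih\|}{\|h\|},\qquad \bar r(\delta)=\frac1N\sum_ir_i(\delta).$$

We use the following conditions.

**U1** As $\delta\to0$, $\bar r(\delta)\to0$ uniformly in $t$. In case (II), moreover, $\|M\|/\sqrt N$ is bounded and $\|\mu(\theta_0+h)-\mu(\theta_0)-Mh\|/\sqrt N=o(\|h\|)$ uniformly in $t$.

**U2** $\mathrm E\|\sqrt t\,\hat S/N\|^2$ converges to the corresponding moment of the limit law in A2.

For a single pool, U1 is just the definition of the derivatives in A1 and A4. Neither condition involves $\hat\theta_t$. Our main result is the following.

**Proposition 1**
*Assume A1–A3, and in case (II) also A4.*

*(a) For every $t$,*

$$\mathrm E\|Z_t\|^2=\Lambda_t\ge\frac1t\Big(\sum_i\|a_i\|\Big)^2 .$$

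*The lower bound is attained by $\pi_{j,i}\propto\|a_i\|$, that is, by $\pi_{j,i}\propto\sqrt{c_i}$ in case (I) and $\pi_{j,i}\propto\sqrt{d_i}$ in case (II).*

*(b) Under U1, $R(\hat\theta_t)=\|Z_t\|^2+o_P(t^{-1})$.*

*(c) Under U1 and U2, the expansion*

$$\mathrm E[R(\hat\theta_t)]=\Lambda_t+o(t^{-1}) \tag{2}$$

*holds if and only if the sequence $tR(\hat\theta_t)$ is uniformly integrable.*

If some $a_i$ vanish, the bound in (a) is an infimum over strictly positive schemes, approached as the corresponding probabilities tend to zero.

Equation (2) is (1) with $k=0$. By part (c), no proof of (2) under U1 and U2 can manage with a weaker integrability condition. The condition holds, for example, if the second moment of $\sqrt t(\hat\theta_t-\theta_0)$ converges to that of its limit law and $R(\theta)\le C\|\theta-\theta_0\|^2$; see Lemma 1. The latter bound holds for linear and logistic regression whenever $N^{-1}\sum_i\|x_i\|^2$ is bounded.

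Proposition 1, like the published results, makes assumptions about the estimator. The next proposition dispenses with them. Its constants do not depend on $t$.

**Proposition 2**
*Let $\hat\theta_t$ minimise $\hat\ell_t$ over a fixed compact convex set $\Theta$, and suppose that*

*(i) the data lie in a fixed compact set, and $\ell$, $\nabla\ell$, $\nabla^2\ell$ and, in case (II), $\nabla\mu$ are jointly continuous in the data and the parameter;*

*(ii) $N\pi_{j,i}\ge\varepsilon>0$, and the eigenvalues of $H/N$ are at least $\lambda>0$;*

*(iii) for each $\delta>0$ there is an $\eta>0$ such that $\ell_0(\theta)-\ell_0(\theta_0)\ge N\eta$ whenever $\|\theta-\theta_0\|\ge\delta$.*

*Then (2) holds, uniformly over the schemes allowed by (ii). If $\ell_0$ is convex, (iii) follows from (i) and (ii).*

Thus, whenever the scheme of Proposition 1(a) satisfies (ii), it minimises the actual expected error among such schemes, up to $o(t^{-1})$.

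The optimal schemes depend on the unknown labels. Imberg et al. (2020) therefore also minimise the *anticipated* leading term. This is the expression $\Lambda_t$, evaluated at a working parameter $\theta$ and averaged over labels drawn from the model at $\theta$. Their Corollary 1 follows from the same inequality as part (a).

**Corollary 1**
*Take the negative log-likelihood of a generalised linear model with canonical link and model matrix $X$. Let $V=\mathrm{diag}(v_1,\dots,v_N)$ hold the model variances at $\theta$, and suppose that $H\propto X^TVX$ is invertible. The anticipated leading term is minimised by*

$$\pi_{j,i}\propto\sqrt{v_i\,x_i^TH^{-1}x_i}\ \ \text{in case (I)},\qquad \pi_{j,i}\propto\sqrt{v_i}\,\|VXH^{-1}x_i\|\ \ \text{in case (II)}.$$

*For homoscedastic linear regression, both reduce to $\pi_{j,i}\propto\sqrt{x_i^T(X^TX)^{-1}x_i}$.*

## 4 Evaluation of the assumptions

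We give three examples in which A1–A4 hold but (1) fails for both criteria, even if $k$ may depend on $t$ and on the pool. Each violates exactly one of U1, U2 and uniform integrability of $tR(\hat\theta_t)$.

### 4.1 Construction

Take $\Theta=\mathbb R$ and $N=4t^2$. Divide the pool into two halves, each with equally many labels $+1$ and $-1$. In every example $\theta_0=0$.

For fixed $q\in(0,1)$, the *$q$-scheme* spreads probability $1-q$ evenly over the first half and $q$ evenly over the second. The factors $\omega_j=1/(N\pi_{j,I_j})$ are then bounded, with mean $1$ and second moment $m_q=1/(4q(1-q))$. The drawn labels are fair signs, independent of which halves are drawn.

Under a $q$-scheme, A2, A3 and U2 follow from the formulas for $\hat\theta_t$ below, Slutsky's lemma, and the law of large numbers and central limit theorem for bounded variables. The random signs keep the limiting variances positive.

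### 4.2 Results

**Without U1.** Let $\ell=(y-\theta)^2+x^2\cos(\theta/x)$ and $\mu=\theta$, with all $x_i=1/t$. This loss is strictly convex, with $s_i=-2y_i$ and $H_i=1$. The estimating equation gives

$$|\hat\theta_t-\bar y|\le\frac1{2t},\qquad \bar y=\frac{\sum_j\omega_jy_{I_j}}{\sum_j\omega_j}.$$

By bounded convergence, $t\,\mathrm E[\bar y^2]=\mathrm E\big[t\sum_j\omega_j^2/(\sum_j\omega_j)^2\big]\to m_q$. For both criteria $R(\theta)=\theta^2+O(t^{-2})$ uniformly in $\theta$, so $t\,\mathrm E[R(\hat\theta_t)]\to m_q$. However, $t\Lambda_t$ equals $2m_q$ in case (I) and $4m_q$ in case (II). The discrepancy depends on $q$, so $k$ cannot absorb it.

**Without U2.** Let $\ell=(y-\theta)^2$ and $\mu=\theta$, so that $R(\theta)=\theta^2$ and $\hat\theta_t=\bar y$. Uniform sampling gives $\mathrm E[R(\hat\theta_t)]=\Lambda_t=1/t$, which forces $k=o(t^{-1})$.

Now give two instances with opposite labels probability $N^{-2}$ each, and spread the rest evenly. Then $t\Lambda_t\to3$. The probability that either instance is ever drawn is at most $2t/N^2=o(t^{-1})$. Given that neither is drawn, $\omega_j=1+O(1/N)$ and $\hat\theta_t$ is a mean of $t$ fair signs, so A2 and A3 hold. Since always $|\hat\theta_t|\le1$, we get $t\,\mathrm E[R(\hat\theta_t)]\to1$, contradicting (1).

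In both examples so far, the mean of $tR(\hat\theta_t)$ converges to that of its limit law, so this sequence is uniformly integrable by Lemma 1.

**Without uniform integrability.** Let $\ell=(y-x\theta)^2$ and $\mu=x\theta$, with $x_i=1$ in the first half and $x_i=2^{-t}$ in the second. Then U1 holds, and for both criteria

$$R(\theta)=\frac{1+4^{-t}}2\,\theta^2,\qquad \hat\theta_t=\frac{\sum_j\omega_jx_{I_j}y_{I_j}}{\sum_j\omega_jx_{I_j}^2}.$$

With probability $q^t$ all draws fall in the second half, and $\hat\theta_t$ is then $2^t$ times a mean of $t$ fair signs. Otherwise $|\hat\theta_t|\le1+t2^{-t}(1-q)/q$. Hence

$$\mathrm E[\hat\theta_t^2]=\frac{(4q)^t}{t}+O(1).$$

The expected error diverges under uniform sampling, $q=1/2$, and stays bounded for $q=1/4$. Since $\Lambda_t=O(t^{-1})$ for both schemes, no $k$ satisfies (1).

## 5 Conclusion

We have derived both optimal sampling schemes from the exact second moment of one centred sample mean. Unbiasedness does most of the work: it centres that mean, and it carries the smoothness of the pool losses over to the weighted loss, however small the sampling probabilities are.

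Neither step requires independent draws. If the probabilities depend on earlier draws, then still $\mathrm E[w_i]=1$, and the summands of $Z_t$ are martingale differences and hence orthogonal. Proposition 1 therefore also holds for adaptive schemes, with $\mathrm E[\Lambda_t]$ in place of $\Lambda_t$. The argument gives no rate for the remainder in (2); a rate would need a quantitative version of U1.

# Appendix

## A Lemma

We use the following standard fact (Billingsley, 1999, Theorems 3.5 and 3.6).

**Lemma 1**
*Let integrable random variables $X_t$ converge in distribution to an integrable $X$. If $(X_t)$ is uniformly integrable, then $\mathrm E[X_t]\to\mathrm E[X]$. The converse holds when the $X_t$ are non-negative.*

For each $t$ there are finitely many possible samples, so every function of the sample is integrable.

## B Proofs

Throughout, $\Delta=\hat\theta_t-\theta_0$ and $D_t=tR(\hat\theta_t)-t\|Z_t\|^2$.

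### B.1 Proof of Proposition 1

**(a)** The vector $Z_t$ is the average of the $t$ independent vectors $a_{I_j}/\pi_{j,I_j}$. Each has mean $\sum_ia_i=0$ and expected squared norm $\sum_i\|a_i\|^2/\pi_{j,i}$. Hence $\mathrm E\|Z_t\|^2=\Lambda_t$. Since $\sum_i\pi_{j,i}=1$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_i\|a_i\|\Big)^2\le\sum_i\frac{\|a_i\|^2}{\pi_{j,i}},$$

with equality when $\pi_{j,i}\propto\|a_i\|$. Summing over $j$ proves (a).

**(b)** Whenever $\|\Delta\|\le\delta$ and $\sum_iw_i\nabla\ell_i(\hat\theta_t)=0$, the definition of $r_i$ gives

$$\frac{\|\hat S+H\Delta\|}N\le\Big(\frac{\|\hat H-H\|}N+\frac1N\sum_iw_ir_i(\delta)\Big)\|\Delta\|. \tag{3}$$

Take $\delta=t^{-1/4}$. By A2, $\Delta=O_P(t^{-1/2})$, so (3) holds with probability tending to one. The first term in the bracket is $o_P(1)$ by A3. The second has mean $\bar r(\delta)\to0$, and is $o_P(1)$ by Markov's inequality. Thus

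$$(\hat S+H\Delta)/N=o_P(t^{-1/2}). \tag{4}$$

The limit $J$ is invertible: if $v^TJ=0$, then (4) gives $v^T\sqrt t\,\hat S/N=o_P(1)$, and non-degeneracy in A2 forces $v=0$. Hence $NH^{-1}$ is bounded. So is $B$, by A3 or U1, and multiplying (4) by $NBH^{-1}$ yields

$$B\Delta=-Z_t+o_P(t^{-1/2}). \tag{5}$$

Next, uniformly in $t$,

$$R(\theta_0+h)=\|Bh\|^2+o(\|h\|^2). \tag{6}$$

In case (II), this follows by squaring the expansion in U1. In case (I), since $\sum_is_i=0$, the remainder is

$$\frac1N\int_0^1h^T\big(\nabla\ell_0(\theta_0+uh)-uHh\big)\,du,$$

which is at most $\bar r(\|h\|)\|h\|^2$ in absolute value. Putting $h=\Delta$ in (6) and using (5) proves (b).

**(c)** By (b), $D_t\to0$ in probability, and (2) states that $\mathrm E[D_t]\to0$. By A2, U2 and Lemma 1, $t\|\hat S/N\|^2$ is uniformly integrable. So is $t\|Z_t\|^2$, because $NBH^{-1}$ is bounded. If $tR(\hat\theta_t)$ is uniformly integrable, then so is $D_t$, and Lemma 1 gives (2).

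For the converse we use the argument of Scheffé (1947). Since $R\ge0$, the negative part satisfies $D_t^-\le t\|Z_t\|^2$, so $\mathrm E[D_t^-]\to0$. If (2) holds, then also $\mathrm E[D_t^+]\to0$, and $D_t^+$ is uniformly integrable. The same is then true of $tR(\hat\theta_t)\le t\|Z_t\|^2+D_t^+$. ∎

### B.2 Proof of Proposition 2

By (i), the derivatives are bounded and uniformly continuous. Hence $B$ is bounded, $\max_ir_i(\delta)\to0$ as $\delta\to0$ uniformly in $t$, U1 holds, and $R(\theta)\le C\|\theta-\theta_0\|^2$ on $\Theta$.

By (ii), $\sum_iw_i/N\le1/\varepsilon$. We can therefore fix $\delta>0$ such that the $\delta$-ball about $\theta_0$ lies in $\Theta$ and $\sum_iw_ir_i(\delta)/N\le\lambda/4$ for every sample. Take $\eta$ from (iii).

The functions $g=(\hat\ell_t-\ell_0)/N$ have a common Lipschitz constant. So there is a fixed finite set $F\subset\Theta$ with $\sup_\Theta|g|\le\max_F|g|+\eta/4$. Put

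$$\xi=\frac{\|\hat S\|}N+\frac{\|\hat H-H\|}N+\max_F|g| .$$

Each entry of $\hat S/N$ and $(\hat H-H)/N$, and each value of $g$, is an average of $t$ independent centred variables bounded by a common constant $b$. Expanding the fourth power shows that such an average has fourth moment at most $3b^4/t^2$. Hence $\mathrm E[\xi^4]=O(t^{-2})$.

We claim that $\|\Delta\|\le C\xi$ for every sample. Let $\xi_0=\min(\lambda,\eta)/4$. If $\xi<\xi_0$, then

$$\frac{\ell_0(\hat\theta_t)-\ell_0(\theta_0)}N\le g(\theta_0)-g(\hat\theta_t)<\eta .$$

Thus $\|\Delta\|<\delta$, and $\hat\theta_t$ is an interior minimiser. Now (3) gives $\lambda\|\Delta\|\le\xi+\lambda\|\Delta\|/2$, that is, $\|\Delta\|\le2\xi/\lambda$. If $\xi\ge\xi_0$, we fall back on compactness, as do Frostig et al. (2015), and obtain $\|\Delta\|\le\mathrm{diam}(\Theta)\,\xi/\xi_0$. This proves the claim.

We now know that $\Delta=O_P(t^{-1/2})$, that $(\hat H-H)/N=o_P(1)$, and that $B$ and $NH^{-1}$ are bounded. The proof of Proposition 1(b) used A2 and A3 only to obtain these facts, so $D_t\to0$ in probability. Moreover, $|D_t|\le Ct\xi^2$ has bounded second moment and is therefore uniformly integrable. Lemma 1 gives (2). The argument applies to every sequence of schemes satisfying (ii), so choosing a nearly worst scheme for each $t$ gives uniformity.

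Finally, (6) in case (I) shows that $\ell_0(\theta)-\ell_0(\theta_0)\ge N\lambda\delta^2/4$ on the sphere $\|\theta-\theta_0\|=\delta$, for all sufficiently small $\delta$. If $\ell_0$ is convex, the bound extends outside the sphere, which gives (iii). ∎

### B.3 Proof of Corollary 1

With a canonical link, $s_i\propto(y_i-\mu(x_i,\theta))x_i$ and $M\propto VX$, and neither $H$ nor $M$ involves the labels. The model expectation of $\|a_i\|^2$ is therefore proportional to $v_i\|BH^{-1}x_i\|^2$. The Cauchy–Schwarz step in B.1 gives the minimiser $\pi_{j,i}\propto\sqrt{v_i}\,\|BH^{-1}x_i\|$, and the two choices of $B$ give the two stated schemes. If $V$ is a multiple of the identity, they coincide because $\|X(X^TX)^{-1}x_i\|^2=x_i^T(X^TX)^{-1}x_i$. ∎
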